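# Splitting the Entropy: A Large Deviations Trichotomy for Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy term of a regularized policy gradient is usually either sampled, as part of the reward, or differentiated exactly, as a bonus. Both estimators are unbiased, and so is the mixture that samples a fraction $\lambda$ of the term. We show that $\lambda$ determines the speed of large deviations. Consider tabular softmax policies, one trajectory per step, step sizes $\eta/t$ and nondegenerate sampling. The probability of a fixed small suboptimality at time $t$ is $\exp(-(\log t)^{\Theta(1)})$ for $\lambda=0$, $\exp(-t^{1-\Theta(1/\log\log t)})$ for $\lambda=1$, and $\exp(-\Theta(t))$ for every $\lambda$ in between. The reason is that a strict mixture has a Lyapunov function that no sample can increase. This function exists for every log-linear policy class. It yields exponential bounds from any initial point, without projection, batching or conditioning, and leads to the exact rate function near the optimum.

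## 1. Introduction and related work.

A policy gradient method is often run only once, so its user wants to know the probability that this run ends at a poor policy. Jongeneel, Kuhn and Li (2024) proposed to study this probability through large deviations. For tabular softmax policies and an entropy-regularized objective, they derived an upper bound that decays exponentially in the number of iterations. The bound needs a warm start. It also excludes an exceptional event of fixed probability, on which the policy may approach the boundary of the simplex and the Polyak–Łojasiewicz (PL) constant degenerates. They left open how to remove this event, and which other parametrizations inherit an exponential rate.

We show that both answers depend on how the gradient of the entropy at the visited state is estimated. One customary choice differentiates it exactly, as in the entropy bonus of Mnih et al. (2016). The other adds the log-probability of the sampled action to the cost, as in Ziegler et al. (2019) and Ding et al. (2021). In general neither gives an exponential rate, whereas every strict mixture of the two does. We first comment on (i) large deviations of stochastic gradient methods and (ii) existing ways to keep a policy away from the boundary.

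(i) Bajović et al. (2023) proved a large deviation upper bound for the last iterate on strongly convex objectives. Armacki et al. (2026) treat the gradient norm on nonconvex objectives, at speed $t/\log t$. Dupuis and Kushner (1985) and Hult et al. (2025) obtain matching bounds for a recursion that is restarted from a given point at a late time. None of these results controls what a few unlucky early samples can do to a softmax policy, and this effect turns out to be decisive.

(ii) With exact gradients, tabular softmax iterates stay away from the boundary (Mei et al., 2020a). With sampled gradients, guarantees have been obtained through large batches (Ding et al., 2021), a start near the optimum (Weissmann et al., 2024), a projection (Labbi et al., 2026), or a barrier regularizer in place of the entropy (Dai et al., 2026). For log-linear policies, Cayci et al. (2021) analyze natural gradients. Chen et al. (2026) analyze the exact gradient flow, under feature conditions that exclude finite action sets. To our knowledge, no unconditional exponential bound was known for unprojected, single-trajectory, entropy-regularized policy gradient, even in the tabular case.

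Recall that $(\theta_t)_t$ satisfies a *large deviation principle* (LDP) at speed $t$ with rate function $I$ if, for all Borel sets $\Theta$,

$$-\inf_{\mathring\Theta}I\le\liminf_{t\to\infty}\frac1t\log\mathbb P(\theta_t\in\Theta)\le\limsup_{t\to\infty}\frac1t\log\mathbb P(\theta_t\in\Theta)\le-\inf_{\overline\Theta}I. \tag{1}$$

See Dembo and Zeitouni (1998) for background.

**Contributions.** Let $\lambda\in[0,1]$ be the sampled fraction of the entropy term.

(i) For $0<\lambda<1$ and any log-linear policy class, we construct a coercive function that is nonincreasing along every sample path (Theorem 1). This gives an unconditional exponential bound from any initial point (Theorem 3). It also gives an LDP upper bound that is exact near the optimum when $\eta$ is large enough (Theorem 4).

(ii) For tabular softmax policies on any finite MDP with nondegenerate sampling, we determine the speed for every $\lambda$ (Theorem 6):

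| Entropy term | $-\log\mathbb P(\text{suboptimality at time }t\text{ is at least }\delta)$ |
|---|---|
| exact, $\lambda=0$ | $(\log t)^{\Theta(1)}$ |
| split, $0<\lambda<1$ | $\Theta(t)$ |
| sampled, $\lambda=1$ | $t^{1-\Theta(1/\log\log t)}$ |

(iii) For $\lambda=1$, a linear change of parameters can reduce the speed to $t^{o(1)}$ (Proposition 7). With a split $0<\lambda<1/2$, the exponential bound extends to escort, spherical and softplus policies (Corollary 8).

Section 2 describes the algorithm. Section 3 proves confinement and the exponential bound. Section 4 contains the LDP and the trichotomy, and Section 5 treats other parametrizations.

## 2. Problem statement.

**Markov decision process (MDP).** Let $(\mathcal S,\mathcal A,P,\mathsf c,\gamma,\rho)$ be a finite MDP with $A=|\mathcal A|\ge2$ actions, cost $\mathsf c$, discount factor $\gamma\in(0,1)$ and $\min_s\rho(s)>0$. Fix $\tau>0$. For a policy $\pi$, let $h_\pi(s)$ be the entropy of $\pi(\cdot|s)$, and put

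$$V^\pi(s)=\mathbb E\Big[\sum_{k\ge0}\gamma^k\big(\mathsf c(s_k,a_k)-\tau h_\pi(s_k)\big)\,\Big|\,s_0=s\Big],\qquad Q^\pi(s,a)=\mathsf c(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s').$$

Write $V^\pi(\rho)=\sum_s\rho(s)V^\pi(s)$, and let $d^\pi\ge(1-\gamma)\rho$ be the normalized discounted state occupancy. The minimizer $\pi^\star$ of $V^\pi(\rho)$ satisfies $\pi^\star(a|s)\propto\exp(-Q^{\pi^\star}(s,a)/\tau)$ (Nachum et al., 2017).

**Log-linear policies.** Given features with $\|\phi(s,a)\|\le1$, let $\pi_\theta(a|s)\propto\exp\langle\theta,\phi(s,a)\rangle$. Let $\mathcal V$ be the finite set of differences $\phi(s,a)-\phi(s,a')$. The component of $\theta$ orthogonal to $\mathcal V$ does not affect the policy and is never updated. We therefore restrict $\theta$ to $\operatorname{span}\mathcal V$, which we identify with $\mathbb R^d$, $d\ge1$. The *tabular softmax* has $\phi(s,a)=e_{s,a}$, and the restriction then reads $\sum_a\theta(s,a)=0$.

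We call the features *realizable* if, for every policy $\pi$ with full support, $Q^\pi(s,a)=\langle w,\phi(s,a)\rangle+b(s)$ for some $w$ and $b$. This holds for the tabular softmax and for linear MDPs.

In subscripts and superscripts we abbreviate $\pi_\theta$ to $\theta$. The suboptimality is $D(\theta)=V^\theta(\rho)-V^{\pi^\star}(\rho)$. By the policy gradient theorem, its gradient is

$$g(\theta)=\frac1{1-\gamma}\sum_sd^\theta(s)\operatorname{Cov}_{a\sim\pi_\theta(\cdot|s)}\big(\phi(s,a),\,Q^\theta(s,a)+\tau\log\pi_\theta(a|s)\big). \tag{2}$$

**Sampling.** The next assumption is in force throughout. The letters $c,C$ denote positive constants that may change from line to line and never depend on time indices.

**Assumption 1 (Sampler).** There is a finite set $\Xi$ of outcomes, each of which specifies a pair $(s,a)$. Under a policy $\pi$ with full support, outcome $\xi$ has probability $p_\pi(\xi)$ and carries a return estimate $q=q_\pi(\xi)$. Both are smooth in $\pi$, and:

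- $(s,a)$ has law $d^\pi(s)\pi(a|s)$;
- $\mathbb E[q|s,a]-Q^\pi(s,a)$ does not depend on $a$;
- $|q|\le B$ for a constant $B$, and $p_\pi(\xi)\ge c\,(\min_{s,a}\pi(a|s))^C$.

One trajectory suffices for this. Start from $\rho$ and stop at a geometric time with parameter $1-\gamma$ to obtain $(s,a)$. Continue for an independent geometric number $N\ge0$ of steps to obtain $(s',a')$. Then set

$$\xi=(s,a,s',a',\mathbf 1_{N\ge1}),\qquad q=\frac{\mathsf c(s',a')-\tau h_\pi(s')\mathbf 1_{N\ge1}}{1-\gamma}.$$

Lower bounds on probabilities need some noise. We invoke the parts of the next assumption only where stated.

**Assumption 2 (Nondegeneracy).**

- (a) Some outcome $\xi^+$ has $q_0:=\inf_\pi q_\pi(\xi^+)>\tau/e$.
- (b) Under $\pi^\star$, the estimate $q$ has positive conditional variance given each $(s,a)$.
- (c) Some outcome $\xi^-$ has $\sup_\pi q_\pi(\xi^-)<0$.

For the sampler above, (a) holds if some cost exceeds $(1-\gamma)\tau/e$. Part (b) holds if no $\mathsf c(s,\cdot)$ is constant, and (c) holds if some cost is negative.

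**Policy gradient with a split entropy term.** For $\lambda\in[0,1]$, define

$$\tilde g(\theta,\xi)=\frac1{1-\gamma}\Big[\big(q+\lambda\tau\log\pi_\theta(a|s)\big)\nabla\log\pi_\theta(a|s)-(1-\lambda)\tau\nabla h_\theta(s)\Big]. \tag{3}$$

Since $\mathbb E[\log\pi_\theta(a|s)\nabla\log\pi_\theta(a|s)\mid s]=-\nabla h_\theta(s)$, this estimator has mean $g(\theta)$ for every $\lambda$. Fix $\eta>0$, put $\alpha=\eta\tau/(1-\gamma)$, and start the iteration counter at an integer $t_0\ge\max\{2,16\alpha\}$. From an arbitrary deterministic $\theta_{t_0}$, the algorithm is

$$\theta_{t+1}=\theta_t-\frac\eta t\,\tilde g(\theta_t,\xi_t),\qquad \xi_t\sim p_{\theta_t}. \tag{4}$$

The proofs use a normalized form. At the sampled state write $\phi_j=\phi(s,j)$, $\pi_j=\pi_\theta(j|s)$, $\ell_j=-\log\pi_j$, $\bar\phi=\sum_j\pi_j\phi_j$, $h=\sum_j\pi_j\ell_j$ and $r=-q/\tau$. Then $\theta_{t+1}=\theta_t+(\alpha/t)\Delta_t$, where

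$$\Delta=(r+\lambda\ell_a)(\phi_a-\bar\phi)+(1-\lambda)\sum_j\pi_j\ell_j(\phi_j-\bar\phi). \tag{5}$$

## 3. Preliminaries.

A rare action can become rarer in two ways: it is sampled and penalized, or another action is sampled and rewarded. The term $\lambda\ell_a$ in (5) blocks the first, and the exact term blocks the second. With shared features, an update at one state also moves the policy at other states, so we need a single function that works for all states. The construction below is inspired by the inductions over subspaces behind the perceptron cycling theorem (Block and Levin, 1970) and the boundedness of successive projections (Aharoni et al., 1984).

Let $0<\lambda<1$. Let $\mathcal L$ be the finite family of subspaces spanned by subsets of $\mathcal V$, including $\{0\}$, and put

$$\kappa=\min\{\operatorname{dist}(v,L):L\in\mathcal L,\ v\in\mathcal V\setminus L\}>0.$$

For $0\le k\le d$, set

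$$m_k=\Big(\frac B\tau+2\log A\Big)\Big(1+\frac{12}{\kappa\lambda(1-\lambda)}\Big)^k,\qquad R_k=\frac{m_k-m_0}2,$$

and define

$$\Psi(\theta)=\max_{L\in\mathcal L}\big\{\operatorname{dist}(\theta,L)^2+R_{\dim L}^2\big\}.$$

The function $\Psi$ is convex, and $\|\theta\|^2\le\Psi(\theta)\le\|\theta\|^2+R_d^2$.

**Theorem 1 (Pathwise confinement).** *Let $0<\lambda<1$. For every $\theta$, every pair $(s,a)$, every $|q|\le B$ and every $\beta\in[0,1/16]$,*

$$\Psi(\theta+\beta\Delta)\le\Psi(\theta).$$

*In particular, every sample path of (4) satisfies $\sup_t\|\theta_t\|^2\le\|\theta_{t_0}\|^2+R_d^2$.*

**Proof.** *Step 0, reduction.* Put $\theta^+=\theta+\beta\Delta$. Let $L$ attain the maximum in $\Psi(\theta^+)$, let $k=\dim L$, let $\Pi$ be the orthogonal projection onto $L^\perp$, and let $y=\Pi\theta^+$. It suffices to prove $\langle y,\Delta\rangle\le0$, since then

$$\Psi(\theta)\ge\|y-\beta\Pi\Delta\|^2+R_k^2\ge\|y\|^2+R_k^2=\Psi(\theta^+).$$

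If $k=d$, then $y=0$ and we are done. Otherwise put $m=m_k$ and

$$M=\kappa(R_{k+1}-R_k)=\frac{6m}{\lambda(1-\lambda)}\ge24m.$$

Note that $|r|\le m$ and $h\le m$.

*Step 1, separation of scales.* Comparing $L$ with $\{0\}$ in the maximum gives $\|\theta^+-y\|\le R_k$. For $v\in\mathcal V\setminus L$, comparing $L$ with $L+\mathbb Rv$ gives

$$\langle y,v\rangle^2/\|\Pi v\|^2\ge R_{k+1}^2-R_k^2\ge(R_{k+1}-R_k)^2,$$

so $|\langle y,v\rangle|\ge M$. For $v\in L$ we have $\langle y,v\rangle=0$. Hence each of the numbers

$$z_j=\max_i\langle y,\phi_i-\phi_j\rangle$$

is either $0$ or at least $M$.

These numbers approximate $\ell_j=\log\sum_i\exp\langle\theta,\phi_i-\phi_j\rangle$. Indeed, $\|\Delta\|\le2(B/\tau+\log A+\ell_a)$ and $\|\theta-y\|\le R_k+\|\Delta\|/16$, so

$$|\ell_j-z_j|\le2\|\theta-y\|+\log A\le m+\ell_a/4\qquad\text{for all }j. \tag{6}$$

With $\bar z=\sum_j\pi_jz_j$ we have $\langle y,\phi_j-\bar\phi\rangle=\bar z-z_j$. Therefore

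$$\langle y,\Delta\rangle=(r+\lambda\ell_a)(\bar z-z_a)-(1-\lambda)\sum_j\pi_jz_j(\ell_j-h). \tag{7}$$

*Step 2, the case $z_a=0$.* By (6), $\ell_a\le4m/3$, and then $|\ell_j-z_j|\le4m/3$ for all $j$. Thus $r+\lambda\ell_a\le3m$, and $\ell_j-h\ge M-3m$ whenever $z_j>0$. Since $(1-\lambda)M\ge6m$, equation (7) gives

$$\langle y,\Delta\rangle\le\bar z\,\big(3m-(1-\lambda)(M-3m)\big)\le0.$$

*Step 3, the case $z_a\ge M$.* By (6), $\ell_a\le\frac43(z_a+m)$, and then

$$|\ell_j-z_j|\le\tfrac43m+\tfrac13z_a\le\tfrac12z_a-m\qquad\text{for all }j.$$

It follows that $\ell_a\ge z_a/2$ and $\bar z\le h+z_a/2-m\le z_a/2$. Since $\lambda M\ge6m$, we have $r+\lambda\ell_a\ge2m$. Now (7) gives $\langle y,\Delta\rangle\le-mz_a+h\bar z\le0$. ∎

The theorem uses nothing about the law of $(s,a,q)$. It therefore covers off-policy data and any bounded critic, biased or not. By convexity of $\Psi$, it also covers averages of directions (5), such as minibatches.

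We next record the PL condition, following the arguments of Mei et al. (2020a) and Chen et al. (2026). Let

$$\Sigma_\theta=\sum_sd^\theta(s)\operatorname{Cov}(\phi,\phi)\succ0,\qquad w_\theta=\Sigma_\theta^{-1}\sum_sd^\theta(s)\operatorname{Cov}(\phi,Q^\theta),$$

with covariances as in (2). Let $e_\theta=Q^\theta-\langle w_\theta,\phi\rangle$ be the residual of this regression. For a compact set $\mathcal K$, we measure approximation quality by a transfer error in the spirit of Agarwal et al. (2021):

$$\varepsilon_{\mathcal K}=\frac1{1-\gamma}\max_{\theta\in\mathcal K}\Big|\sum_{s,a}d^{\pi^\star}(s)\,(\pi_\theta-\pi^\star)(a|s)\,e_\theta(s,a)\Big|.$$

**Lemma 2 (PL condition on compact sets).** *For every compact $\mathcal K$ there is $\mu>0$ such that $\|g\|^2\ge\mu(D-\varepsilon_{\mathcal K})$ on $\mathcal K$. If the features are realizable, then $\varepsilon_{\mathcal K}=0$, there is a unique $\theta^\star$ with $\pi_{\theta^\star}=\pi^\star$, and $D(\theta)\ge c\|\theta-\theta^\star\|^2$ on $\mathcal K$.*

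**Proof.** The performance difference identity reads

$$(1-\gamma)\big(V^{\pi'}(\rho)-V^\pi(\rho)\big)=\sum_sd^{\pi'}(s)\Big[\sum_a(\pi'-\pi)(Q^\pi+\tau\log\pi)+\tau\operatorname{KL}(\pi'\|\pi)\Big],$$

where the bracket is evaluated at $s$. Take $\pi'=\pi^\star$ and $\pi=\pi_\theta$, and put $v=w_\theta+\tau\theta$. Up to a function of $s$, we have $Q^\theta+\tau\log\pi_\theta=\langle v,\phi\rangle+e_\theta$. By Pinsker's inequality,

$$(1-\gamma)\big(D(\theta)-\varepsilon_{\mathcal K}\big)\le\max_{x\ge0}\big(\|v\|x-\tau x^2/2\big)=\|v\|^2/(2\tau).$$

On the other hand, (2) gives $(1-\gamma)g(\theta)=\Sigma_\theta v$. The smallest eigenvalue of $\Sigma_\theta$ is bounded below on $\mathcal K$, which proves the first claim.

For realizable features, $e_\theta$ depends only on $s$, so $\varepsilon_{\mathcal K}=0$. The formula for $\pi^\star$ shows that it is log-linear. Exchanging the two policies in the identity gives

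$$D(\theta)\ge\tau\sum_s\rho(s)\operatorname{KL}\big(\pi_\theta(\cdot|s)\,\|\,\pi^\star(\cdot|s)\big). \tag{8}$$

The sum is a Bregman divergence of the $\rho$-averaged log-partition function, whose Hessian is positive definite. This gives quadratic growth and uniqueness. ∎

For $0<\lambda<1$, fix a sublevel set $\mathcal K$ of $\Psi$ that contains $\theta_{t_0}$ and, in the realizable case, a neighborhood of $\theta^\star$. It is compact and convex, and it contains all iterates. On $\mathcal K$, let $G$ bound $\|\tilde g\|$, let $L_1$ be a Lipschitz constant of $g$, and let $\mu$ be as in Lemma 2. None of these constants depends on $\eta$ or $t_0$.

**Theorem 3 (Unconditional exponential bound).** *Let $0<\lambda<1$ and let the features be arbitrary.*

*(i) For every $\eta>0$ and $\delta>0$, we have $\limsup_{t\to\infty} t^{-1}\log\mathbb P(D(\theta_t)\ge\varepsilon_{\mathcal K}+\delta)<0$.*

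*(ii) If $\eta\ge4/\mu$ and $K=\max\{\eta G^2,\ \tfrac12L_1G^2\eta^2,\ t_0D(\theta_{t_0})\}$, then*

$$\mathbb P\big(D(\theta_t)\ge\varepsilon_{\mathcal K}+\delta\big)\le e^{1-(t-1)\delta/K}\qquad\text{for all }t\ge t_0,\ \delta\ge0.$$

Given Theorem 1, the proof is a recursion for moment generating functions, as in Harvey et al. (2019), Bajović et al. (2023) and Jongeneel et al. (2024).

**Proof.** Put $X_t=D(\theta_t)-\varepsilon_{\mathcal K}$ and $b=\min\{\mu\eta/2,2\}$. By smoothness,

$$X_{t+1}\le X_t-\frac\eta t\langle g(\theta_t),\tilde g(\theta_t,\xi_t)\rangle+\frac{L_1G^2\eta^2}{2t^2}.$$

The inner product has conditional mean $\|g(\theta_t)\|^2$ and absolute value at most $G\|g(\theta_t)\|$. Also, $\frac\eta2\|g(\theta_t)\|^2\ge bX_t$, whatever the sign of $X_t$. For $0\le\zeta\le t/(\eta G^2)$, Hoeffding's lemma therefore gives

$$\mathbb E\big[e^{\zeta X_{t+1}}\,\big|\,\theta_t\big]\le\exp\Big(\zeta\Big(1-\frac bt\Big)X_t+\frac{\zeta L_1G^2\eta^2}{2t^2}\Big). \tag{9}$$

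For (ii) we have $b=2$. We claim that $\mathbb Ee^{(t-1)X_t/K}\le e$, which is true at $t_0$. If it holds at $t$, then (9) with $\zeta=t/K$ and Jensen's inequality give

$$\mathbb Ee^{tX_{t+1}/K}\le\exp\Big(\frac{t-2}{t-1}+\frac1t\Big)\le e.$$

Markov's inequality concludes.

For (i), let $n=\lceil\epsilon t\rceil$ and $\zeta=n/(\eta G^2)$. Iterating (9) backward from $t$ to $n$ yields

$$\mathbb Ee^{\zeta X_t}\le\exp\big(\zeta(n/t)^b\max_{\mathcal K}D+L_1\eta\big).$$

For a small fixed $\epsilon>0$ and large $t$, it follows that $\mathbb P(X_t\ge\delta)\le\exp(L_1\eta-\zeta\delta/2)$. ∎

## 4. Large deviations.

We first identify the rate function for $0<\lambda<1$. A *path* on $(0,1]$ or on $[\epsilon,1]$ consists of a measurable control $u\mapsto\nu_u$, with values in the probability vectors on $\Xi$, and a locally Lipschitz curve $x$ in $\mathcal K$ such that

$$\dot x(u)=-\frac\eta u\sum_\xi\nu_u(\xi)\,\tilde g(x(u),\xi)\quad\text{a.e.} \tag{10}$$

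Here $x(u)$ represents the iterate at time $ut$, and $\nu_u$ represents the frequencies of the outcomes around that time. The *cost* of the path is $\int\operatorname{KL}(\nu_u\|p_{x(u)})\,du$. Define

$$I(\theta)=\inf\{\text{cost of a path on }(0,1]\text{ with }x(1)=\theta\},\qquad\inf\emptyset=+\infty.$$

On windows $[\epsilon,1]$, action functionals of this kind are classical (Dupuis and Kushner, 1985; Hult et al., 2025). Confinement allows us to send $\epsilon$ to zero.

**Theorem 4 (LDP).** *Let $0<\lambda<1$ and let the features be realizable.*

*(i) For every $\eta>0$, the function $I$ has compact sublevel sets and vanishes only at $\theta^\star$. The upper bound in (1) holds for every Borel set.*

*(ii) Under Assumption 2(b), there are $\eta_0,\iota,\delta_0,C_1>0$, independent of $\eta$ and $t_0$, with the following property. For $\eta\ge\eta_0$, the lower bound in (1) holds whenever $\inf_{\mathring\Theta}I<\iota$. Moreover,*

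$$\frac{D(\theta)}{\eta G^2}\le I(\theta)\le\frac{C_1D(\theta)}\eta<\iota\qquad\text{for all }\theta\in\mathcal K\text{ with }D(\theta)\le\delta_0.$$

**Proof.** Steps 0–2 give the upper bound, and a lower bound along paths that start at $\theta^\star$. Steps 3 and 4 show that below the level $\iota$ no other paths are needed.

*Step 0, compactness.* Any control on $[\epsilon,1]$ and any starting point in $\mathcal K$ generate a path, because Theorem 1 and convexity keep the Euler polygons of (10) in $\mathcal K$.

On each $[\epsilon,1]$, the curves are uniformly Lipschitz and the controls are weakly compact. Equation (10) is affine in $\nu$ and the cost is convex in $\nu$. Hence any sequence of paths has a subsequence converging to a path whose cost is at most the lower limit of the costs. A diagonal argument extends this to $(0,1]$, and to intervals increasing to $(0,1]$. Thus $I$ has compact sublevel sets, and the infimum is attained when finite.

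A path of zero cost is a time-changed gradient flow, so $D(x(1))\le u^{\mu\eta}D(x(u))$ for all $u$. This forces $x(1)=\theta^\star$. The constant path gives $I(\theta^\star)=0$.

*Step 1, counting.* Fix $\epsilon$ and cut $[\epsilon,1]$ into $m$ equal intervals $[u_{i-1},u_i]$. Put $n=\lceil\epsilon t\rceil$, and cut the times $n,\dots,t-1$ into the corresponding blocks.

Let $(x,\nu)$ be a path on $[\epsilon,1]$, and let $\bar\nu^i$ be the average of $\nu$ on the $i$th interval. Suppose that $\|\theta_n-x(\epsilon)\|\le1/m$. Consider a string of outcomes whose empirical distribution on block $i$ is $\bar\nu^i+o(1)$ as $t\to\infty$.

Over block $i$, the iterates and the curve each move by

$$-\eta\,\frac{u_i-u_{i-1}}{u_{i-1}}\sum_\xi\bar\nu^i(\xi)\,\tilde g(\cdot,\xi)+O_\epsilon(m^{-2}),$$

where $\tilde g$ is evaluated at their respective positions at the start of the block. Since $\tilde g$ is Lipschitz on $\mathcal K$, Gronwall's lemma gives $\max_{n\le k\le t}\|\theta_k-x(k/t)\|\le C_\epsilon/m$ for large $t$.

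The function $\log p_\theta(\xi)$ is also Lipschitz on $\mathcal K$. The number of strings of length $N$ with a given empirical distribution of entropy $H$ is $e^{NH+O(\log N)}$. So the strings with these block distributions have total conditional probability

$$\exp\Big(-t\Big[\sum_i(u_i-u_{i-1})\operatorname{KL}(\bar\nu^i\|p_{x(u_i)})+O_\epsilon(1/m)\Big]\Big). \tag{11}$$

Up to $O_\epsilon(1/m)$, the sum is at most the cost of the path, by convexity. It equals that cost, up to the same error, when $\nu$ is constant on each interval.

*Step 2, bounds.* Condition on $\theta_n\in\mathcal K$. Every string defines a piecewise constant control through its own block distributions, and there are only polynomially many such controls. For a closed set $F$, equation (11) gives

$$\limsup_{t\to\infty}\frac1t\log\mathbb P(\theta_t\in F)\le\frac{C_\epsilon}m-\inf\Big\{\text{cost on }[\epsilon,1]:\operatorname{dist}(x(1),F)\le\frac{C_\epsilon}m\Big\}.$$

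Let $m\to\infty$ and then $\epsilon\to0$. By Step 0, this proves (i).

Next, $\theta_n\to\theta^\star$ in probability, by Theorem 3(i) and Lemma 2. Hence (11) shows that, for an open set $O$,

$$\liminf_{t\to\infty} t^{-1}\log\mathbb P(\theta_t\in O)\ge-\text{cost}(x,\nu)\quad\text{whenever }x(\epsilon)=\theta^\star\text{ and }x(1)\in O. \tag{12}$$

*Step 3, steering near the optimum.* Assume 2(b). Subtracting the values $\tilde g(\theta^\star,\xi)$ of two outcomes with the same $(s,a)$ and different $q$ gives a nonzero multiple of $\phi_a-\bar\phi$. These vectors span $\mathbb R^d$. So the covariance $\Gamma_x$ of $\tilde g(x,\cdot)$ under $p_x$ is uniformly positive definite for $x$ near $\theta^\star$.

For such $x$ and small $v$, the vector

$$\nu(\xi)=p_x(\xi)\big(1+\langle\Gamma_x^{-1}v,\ \tilde g(x,\xi)-g(x)\rangle\big)$$

is a probability vector under which $\tilde g$ has mean $g(x)+v$. Its relative entropy is at most its $\chi^2$-divergence, which equals $\langle v,\Gamma_x^{-1}v\rangle$.

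For $y$ near $\theta^\star$, let the curve rest at $\theta^\star$ until $u=e^{-1/\eta}$ and then follow $x(u)=\theta^\star+(1+\eta\log u)(y-\theta^\star)$. This requires $v=\theta^\star-y-g(x(u))=O(\|y-\theta^\star\|)$ on an interval of length at most $1/\eta$. By quadratic growth, there are $\delta_0$ and $C_1$, independent of $\eta$, such that

$$\text{each }y\in\mathcal K\text{ with }D(y)\le\delta_0\text{ is reached from }\theta^\star\text{ at cost at most }C_1D(y)/\eta. \tag{13}$$

*Step 4, cheap optimal paths come from $\theta^\star$.* Set $\eta_0=\max\{4,16C_1G^2\}/\mu$ and $\iota=\mu\delta_0/(8G^2)$, and let $\eta\ge\eta_0$. Along any path, write $\sum_\xi\nu_u(\xi)\tilde g(x(u),\xi)=g+v$. Pinsker's inequality gives $\|v\|^2\le2G^2\operatorname{KL}(\nu_u\|p_{x(u)})$. Hence

$$\frac d{du}\big[uD(x(u))\big]=D-\eta\langle g,g+v\rangle\le-\frac{\eta\mu}4D+\eta G^2\operatorname{KL}(\nu_u\|p_{x(u)}).$$

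Integrating along an optimal path to $\theta$ yields

$$D(\theta)+\frac{\eta\mu}4\int_0^1D(x(u))\,du\le\eta G^2I(\theta). \tag{14}$$

Together with (13), this proves the displayed bounds on $I$.

Now let $I(\theta)<\iota$. By (14), some $u_1\in(0,1/2]$ satisfies $D(x(u_1))\le8G^2I(\theta)/\mu\le\delta_0$. Then (13) gives $I(x(u_1))\le I(\theta)/2$.

Equation (10) is invariant under scaling of $u$, and the cost scales linearly. So $u\mapsto x(u_1u)$ is an optimal path to $x(u_1)$. Repeating the argument produces times $u_j\to0$ with $D(x(u_j))\to0$. Replace the part of the path before $u_j$ by the rescaled path from (13). The new path starts at $\theta^\star$, ends at $\theta$, and costs at most $I(\theta)+o(1)$ as $j\to\infty$. Now (12) proves (ii). ∎

At the endpoints $\lambda\in\{0,1\}$, one of the two routes to the boundary is open. A run can follow that route until some time $n$, at a probability cost that is roughly exponential in $n$, and then needs a long time to return. The speed is determined by the smallest $n$ for which the return is incomplete at time $t$. Forcing one action repeatedly is the device used to study committal behavior by Chung et al. (2021) and Mei et al. (2021).

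Write $\bar\Delta(\theta)=-(1-\gamma)g(\theta)/\tau$ for the mean of (5). It is bounded on $\mathbb R^d$.

**Lemma 5 (Estimates at the endpoints).** *Let $\lambda\in\{0,1\}$ and let the features be arbitrary.*

*(i) On every sample path, $\|\theta_k\|\le C\log k$. If $\lambda=1$, then also $\|\theta_k\|^2\le C\log k$. Every prescribed string $\xi_{t_0},\dots,\xi_{n-1}$ has probability at least $e^{-Cn\log n}$.*

*(ii) Define $y_n=\theta_n$ and $y_{k+1}=y_k+(\alpha/k)\bar\Delta(\theta_k)$ for $k\ge n$. Fix $\epsilon\in(0,1]$ and let $\mathcal E_n=\{\sup_{k\ge n}\|\theta_k-y_k\|\le\epsilon\}$. Then $\mathbb P(\mathcal E_n^c\mid\theta_n)\le C\exp(-cn/\log^2n)$.*

*(iii) Let $\lambda=1$, and let $(s,a)$ be the pair of an outcome $\xi^-$ as in Assumption 2(c). Suppose that the vectors $\phi(s,j)-\phi(s,a)$, $j\ne a$, are linearly independent. If $\xi_k=\xi^-$ for all $k<n$, then $1-\pi_{\theta_n}(a|s)\le C/\log n$.*

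**Proof.** (i) For $\lambda=0$, the direction $\Delta$ is bounded. For $\lambda=1$, use $\langle\theta,\phi_a-\bar\phi\rangle=h-\ell_a$ and $\alpha/k\le1/16$ to get

$$\|\theta_{k+1}\|^2-\|\theta_k\|^2\le\frac{2\alpha}k\Big[(r+\ell_a)(h-\ell_a)+\tfrac18(r+\ell_a)^2\Big]\le\frac Ck.$$

In both cases Assumption 1 gives $p_{\theta_k}(\xi)\ge k^{-C}$.

(ii) By (i), $\theta_k-y_k$ is a martingale with increments bounded by $C(\log k)/k$. Apply Azuma's maximal inequality to each coordinate.

(iii) The forced recursion is gradient descent on $f(\theta)=-\log\pi_\theta(a|s)$, whose Hessian is bounded. Its step sizes $\alpha(r+f)/k$ lie between $c/k$ and $C(\log k)/k$. Linear independence gives $\|\nabla f\|\ge c(1-e^{-f})$. For large $k$, the values $f_k=f(\theta_k)$ therefore decrease and satisfy $f_{k+1}\le f_k-cf_k^2/k$. So $1/f_{k+1}\ge1/f_k+c/k$, and $f_n\le C/\log n$. ∎

We can now state the main result. Write $E_t(\delta)=-\log\mathbb P(D(\theta_t)\ge\delta)$.

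**Theorem 6 (Trichotomy).** *Consider the tabular softmax with any $\eta>0$ and any initial point, and let Assumption 2 hold. For every sufficiently small $\delta>0$ there are $c,C>0$ such that, for all large $t$,*

$$\begin{aligned}
&\text{(a)}&(\log t)^c&\le E_t(\delta)\le(\log t)^C&&\text{if }\lambda=0,\\
&\text{(b)}&ct&\le E_t(\delta)\le Ct&&\text{if }0<\lambda<1,\\
&\text{(c)}&t^{1-C/\log\log t}&\le E_t(\delta)\le t^{1-c/\log\log t}&&\text{if }\lambda=1.
\end{aligned}$$

*The left inequalities do not need Assumption 2, and each right inequality needs only the part with the same letter. In (a), one can take any $C>(1-\gamma)/(\eta q_0)$.*

**Proof.** The left inequality in (b) is Theorem 3(i). The right one follows from (12) and (13), which hold for every $\eta$, applied to the open set $\{D>\delta\}$. For the endpoints, Steps 1 and 2 construct failing runs. Steps 3–5 show that failure cannot be much more likely than this.

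*Step 0, notation.* By (2), the mean direction has coordinates

$$\bar\Delta(\theta)(s,j)=d^\theta(s)\,\pi_j\,\big(\ell_j+O(1)\big),\qquad\sum_j\bar\Delta(\theta)(s,j)=0, \tag{15}$$

uniformly in $\theta$. Since the logits at each state sum to zero, $\pi_\theta(j|s)\le e^{\theta(s,j)}$.

By (8), we may take $\delta$ so small that $D(\theta)\ge\delta$ whenever some action has probability below $\frac12\min_{s,a}\pi^\star(a|s)$. We use $y_k$ and $\mathcal E_n$ from Lemma 5, with $\epsilon=1$ in Steps 1 and 2. The *clock time* from $n$ to $k$ is $\sum_{i=n}^{k-1}\alpha/i=\alpha\log(k/n)+O(1/n)$.

*Step 1, failure for $\lambda=0$.* Force $\xi^+$ until time $n$, and let $(s,a)$ be its pair. Since $h\ge\pi_a\ell_a$,

$$\Delta(s,a)=r(1-\pi_a)+\pi_a(\ell_a-h)\le-(1-\pi_a)\big(q_0/\tau-\pi_a\ell_a\big).$$

Here $\pi_a\ell_a\le1/e<q_0/\tau$, so $\theta_k(s,a)$ decreases. As the logits sum to zero, $1-\pi_a$ stays bounded below. Hence $\theta_k(s,a)\to-\infty$ and $\pi_a\to0$. With $\beta=\eta q_0/(1-\gamma)$, we obtain

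$$\theta_n(s,a)\le-(\beta-o(1))\log n.$$

Now suppose that $\mathcal E_n$ occurs. As long as $y_k(s,a)\le\theta_n(s,a)+1$, both $\pi_{\theta_k}(a|s)$ and $\bar\Delta(\theta_k)(s,a)$ are at most $n^{-\beta+o(1)}$. Take $n=\lceil(\log t)^{C'}\rceil$ with $C'>1/\beta$. The total upward drift until time $t$ is then $o(1)$, so the condition persists and $D(\theta_t)\ge\delta$. By Lemma 5, this run has probability at least $\frac12e^{-Cn\log n}$. This proves the right inequality in (a), with the stated exponent.

*Step 2, failure for $\lambda=1$.* Force $\xi^-$ until time $n$, let $(s,a)$ be its pair, and suppose that $\mathcal E_n$ occurs. As long as $\|y_k(s,\cdot)-\theta_n(s,\cdot)\|_\infty\le1$, Lemma 5(iii) gives $\pi_{\theta_k}(j|s)\le C/\log n$ for $j\ne a$. By (15),

$$\|\bar\Delta(\theta_k)(s,\cdot)\|_\infty\le C\,\frac{\log\log n}{\log n}.$$

The condition therefore persists until time $t$ if $n=\lceil t^{1-c/\log\log t}\rceil$ with $c$ small. Thus $E_t(\delta)\le Cn\log n$. After decreasing $c$, this is the right inequality in (c).

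*Step 3, the time needed to return.* For $y\in\mathbb R^A$ with sorted coordinates $y_{(1)}\ge\dots\ge y_{(A)}$ and $2\le j\le A$, put

$$u_j(y)=\frac1{j-1}\sum_{i<j}y_{(i)}-y_{(j)},\qquad\text{so that}\qquad u_j\le y_{(1)}-y_{(j)}\le Au_j.$$

Along a segment with direction $v$, the function $u_j$ is piecewise affine. Its slope is $\frac1{j-1}\sum_{i<j}v_{(i)}-v_{(j)}$, where the indices refer to the current order of $y$.

We claim that there are $\epsilon$ and $C$ such that the following holds for large $n$.

> If $\mathcal E_n$ occurs, $U\ge2$, $u_j(y_k(s,\cdot))\le U$ for all $j$, $s$ and $n\le k\le t$, and $\log(t/n)\ge Ce^U/U$, then $D(\theta_t)<\delta$.

Fix $s$ and interpolate $y_k(s,\cdot)$ linearly in clock time. On the $k$th segment, the interpolant $y$ is within distance $2$ of $\theta_k(s,\cdot)$. We show by induction on $j$ that $y_{(1)}-y_{(j)}$ is bounded by a constant after clock time $O(e^U/U)$. For $j=1$ there is nothing to prove.

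Suppose that the statement holds for $j-1$. From then on, the policy $\pi_{\theta_k}$ has $\ell_{(j)}=u_j+O(1)$, and $\ell_{(i)}\ge u_j-O(1)$ for $i\ge j$. If $u_j$ exceeds a large constant $C'$, then (15) gives $\bar\Delta_{(i)}\ge0$ for all $i\ge j$. It also gives $\bar\Delta_{(j)}\ge cu_je^{-u_j}$. Since the coordinates of $\bar\Delta$ sum to zero, $\sum_{i<j}\bar\Delta_{(i)}\le0$. Consequently,

$$\dot u_j\le-c\,u_je^{-u_j}\qquad\text{while }u_j\ge C'.$$

So $u_j$ reaches $[0,C']$ within clock time $C\int_1^Ue^u\,du/u=O(e^U/U)$ and stays there. This completes the induction.

After clock time $O(e^U/U)$, both $y_k$ and $\theta_k$ thus lie in a ball whose radius does not depend on $\epsilon\le1$. Let $\mu'$ be the PL constant of that ball. Since $y_{k+1}=y_k-(\eta/k)g(\theta_k)$ and $\|g(\theta_k)-g(y_k)\|\le C\epsilon$, smoothness gives

$$D(y_{k+1})\le\Big(1-\frac{\mu'\eta}k\Big)D(y_k)+\frac Ck\Big(\epsilon+\frac1k\Big).$$

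Choose $\epsilon$ small in terms of $\delta$. After a further bounded clock time, $D(\theta_k)\le D(y_k)+C\epsilon<\delta$. This proves the claim.

*Step 4, reachable depth for $\lambda=0$.* By Lemma 5(i), $\|y_n\|\le C\log n$. On $\mathcal E_n$, equation (15) shows that a coordinate of $y_k$ cannot decrease while it is below a fixed negative constant. Each step has size at most $1$ for large $n$. So all coordinates stay above $-C\log n$. They sum to zero at each state, and hence $U=C\log n$ is admissible in the claim.

For $n=\lceil(\log t)^c\rceil$ with $c$ small, we have $\log(t/n)\ge Ce^U$. Thus $\mathbb P(D(\theta_t)\ge\delta)\le\mathbb P(\mathcal E_n^c)$. Lemma 5(ii) gives the left inequality in (a), after decreasing $c$.

*Step 5, reachable depth for $\lambda=1$.* Put $\Phi=\sum_{j=2}^Ae^{u_j}$. We show that $\Phi(\theta_k(s,\cdot))\le C\log k$ on every sample path.

At the sampled state, the direction is $\Delta=\omega(e_a-\pi)$ with $\omega=r+\ell_a$. For large $k$ the step has size at most $1$, by Lemma 5(i). At every point of the corresponding segment, we therefore have $\pi_{(i)}\le e^{2-u_j}$ for $i\ge j$. Let $i_0$ be the rank of $a$ at that point, and write the slope of $u_j$ as $\omega\sigma_j$. Then $|\sigma_j|\le2$, and

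$$0\le\sigma_j\le Ce^{-u_j}\ \ (j>i_0),\qquad\sigma_j\le Ce^{-u_j}\ \ (j<i_0),\qquad\sigma_{i_0}\le-1+Ce^{-u_{i_0}}\ \ (\text{if }i_0\ge2).$$

Fix a large constant $\ell^*$. If $\ell_a>\ell^*$, then $\omega>0$, $i_0\ge2$ and $u_{i_0}\ge(\ell_a-\log A-2)/A$. The slope of $\Phi$ is then at most $\omega(C-e^{u_{i_0}})\le0$. If $\ell_a\le\ell^*$, then $\omega$ is bounded and $u_j\le\ell^*+2$ for $j\le i_0$, so the slope of $\Phi$ is at most a constant. In both cases, step $k$ increases $\Phi$ by at most $C/k$, as required.

On $\mathcal E_n$, the value $U=\log\log t+C$ is therefore admissible, and $e^U/U\le C\log t/\log\log t$. The claim applies with $n=\lceil t^{1-C/\log\log t}\rceil$ for a large $C$. Lemma 5(ii) gives the left inequality in (c), after increasing $C$. ∎

For $\lambda=0$ the gradient noise is bounded, and the run may even start at $\theta^\star$. A warm start and sub-Gaussian noise are therefore not enough to remove the exceptional event in the bound of Jongeneel et al. (2024). Indeed, if $\eta q_0>1-\gamma$, then the failure probability decays more slowly than every power of $t$, and so does $\mathbb E D(\theta_t)$.

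## 5. Ramifications

The contraction principle transfers an LDP to a continuous image of the iterates. Running policy gradient in other coordinates, however, produces a different process. Without a split, even a linear change of coordinates can alter the speed drastically.

**Proposition 7 (Sensitivity to the parametrization).** *Consider one state and three actions of equal cost, with $\xi=a$ and $q\equiv-1$. Let $\lambda=1$ and $N\ge2$. Give the actions $0,1,2$ the features $(0,0)$, $(1,0)$ and $(-N,1)$, divided by $\sqrt{N^2+1}$. Then, for every $\eta>0$, every initial point and every small $\delta>0$,*

$$E_t(\delta)\le\exp\big((\log t)^{1/N}\big)=t^{o(1)}\qquad\text{for all large }t.$$

These features describe the same policies as the tabular softmax, for which Theorem 6(c) gives $E_t(\delta)=t^{1-o(1)}$. For $0<\lambda<1$, Theorem 3 gives $E_t(\delta)\ge ct$ in both parametrizations.

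**Proof.** Rescale $\theta$ to $(x,z)$ so that the logits are $0$, $x$ and $z-Nx$. This only changes $\alpha$ by a constant factor.

Force action $0$ until time $n$. Lemma 5(iii) gives $e^x+e^{z-Nx}\le C/\log n$, and hence

$$z\le-(N+1)\log\log n+C.$$

Next, force action $1$ until time $n^2$. The direction is $(r+\ell_1)(1-\pi_1+N\pi_2,\,-\pi_2)$ with $r>0$. So $z$ decreases and $x$ increases, by at least $c/k$ per step while $x\le0$. Since $|x|\le C\sqrt{\log n}$ at time $n$, we have $x\ge0$ at time $n^2$.

Suppose now that $\mathcal E_{n^2}$ occurs, with $\epsilon=1$, and let $(x,z)$ denote the rescaled coordinates of $y_k$. The mean direction is

$$\big(\pi_1(\ell_1-h)-N\pi_2(\ell_2-h),\ \ \pi_2(\ell_2-h)\big).$$

As long as $x\ge-4$ and $z$ has risen by at most $1$, we have $\pi_2\le C(\log n)^{-N-1}$. If moreover $x\le-3$, then $\pi_1\ge c$ and $\ell_1-h\ge2-\log3>0$, so $x$ increases when $n$ is large. Steps have size at most $1$, and thus $x$ stays at least $-4$. The second component of the mean direction is at most $(\log n)^{-N-3/4}$.

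Take $n=\lceil\exp((\log t)^{1/(N+1/2)})\rceil$. Then $z$ rises by $o(1)$ until time $t$. Hence $\pi_2$ is still $o(1)$ at time $t$, and $D(\theta_t)\ge\delta$ by (8). Lemma 5 gives $E_t(\delta)\le Cn^2\log n$, which implies the claim. ∎

With a split, the exponential bound also holds for nonlinear tabular parametrizations. Let $J=(j_0,\infty)$ with $j_0\ge-\infty$. Let $f:J\to(0,\infty)$ be a smooth bijection with $f'>0$ and $\int^\infty f/f'=\infty$, and put

$$\pi_\theta(a|s)=\frac{f(\theta(s,a))}{\sum_jf(\theta(s,j))}.$$

Examples are the escort transform $f(x)=x^p$ on $(0,\infty)$ (Mei et al., 2020b), the spherical softmax ($p=2$), and the softplus $f(x)=\log(1+e^x)$.

**Corollary 8 (Other parametrizations).** *Run (3)–(4) in such a parametrization with $0<\lambda<1/2$. For every initial point there is a compact box $\mathcal K$, independent of $\eta$, that contains every sample path once $t_0$ is large enough in terms of $\eta$. For such $t_0$, Theorem 3 holds with $\varepsilon_{\mathcal K}=0$.*

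**Proof.** At the sampled state, coordinate $j$ moves by $\frac\alpha k\frac{f'}f(\theta_j)\Delta_j$, where

$$\Delta_j=(r+\lambda\ell_a)(\mathbf 1_{j=a}-\pi_j)+(1-\lambda)\pi_j(\ell_j-h).$$

There is a constant $\ell^*$ such that $\Delta_j\ge0$ whenever $\ell_j\ge\ell^*$ and $\ell_j\ge\max_i\ell_i-1$. Indeed, for $j=a$ both terms are nonnegative, and for $j\ne a$ we have $\Delta_j\ge\pi_j((1-2\lambda)\ell_j-C)$.

Fix a state. Let $\psi$ be a primitive of $f/f'$, and let $Y$ be the initial value of $\sum_j\psi(\theta_j)$. Choose $\zeta>0$ so small that $\hat\theta=\psi^{-1}((Y-\zeta)/A)$ is defined. Choose $\underline\theta\in J$ below all initial coordinates, with $\log f(\underline\theta)\le\log f(\hat\theta)-\ell^*-1$. Finally, define $\overline\theta$ by $\psi(\overline\theta)=Y+\zeta-(A-1)\psi(\underline\theta)$.

Since $\sum_j\Delta_j=0$, a step from $[\underline\theta,\overline\theta]^A$ changes $\sum_j\psi(\theta_j)$ by $O(\alpha^2/k^2)$. Take $t_0$ so large that these errors sum to at most $\zeta$, and that such a step changes each $\log f(\theta_j)$ by at most $1$. We show by induction that the iterates stay in the box and satisfy $|\sum_j\psi(\theta_j)-Y|\le\zeta$.

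Under the induction hypothesis, the largest coordinate is at least $\hat\theta$. A coordinate with $\log f(\theta_j)\le\log f(\underline\theta)+1$ therefore satisfies both conditions on $\ell_j$, and it does not decrease. The other coordinates cannot pass below $\underline\theta$ in one step. The bound on the sum is preserved by the choice of $t_0$, and it keeps every coordinate at most $\overline\theta$.

Let $\mathcal K$ be the product of these boxes over the states. The map $\theta\mapsto\log f(\theta)$ has an invertible diagonal Jacobian, so Lemma 2 for the tabular softmax gives a PL inequality on $\mathcal K$. The proof of Theorem 3 now applies unchanged. ∎

These results concern the dependence on $t$ and on the confidence level, and their constants can be large. The radius $R_d$ is exponential in $d$ (in $A$ for the tabular softmax, where Theorem 1 can be applied state by state), and $\mu$ can be exponentially small in this radius. We have matched the LDP upper bound only below the level $\iota$ and for $\eta\ge\eta_0$. It remains open whether some unbiased estimator confines nonlinear policies with shared parameters, such as neural networks.
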